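# Coercivity conditions and volume growth for equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we ask how many test points the coercivity conditions of Al-Homidan, Ansari and Islam must use in order to become necessary, as well as sufficient, for a nonempty bounded solution set. We consider pseudomonotone bifunctions with a support field on closed geodesic convex subsets of a Hadamard manifold $M$ of dimension $n\ge2$. This class contains the pseudomonotone variational inequalities with a continuous vector field. We prove that one number of test points serves all such problems if and only if $M$ has Euclidean volume growth. On every other Hadamard manifold, we construct monotone variational inequalities which need arbitrarily many test points in the dual coercivity condition. The optimal number for the class is $n+1$ on $\mathbb R^n$. On a surface, it is the least integer $k$ such that every ball has total absolute curvature less than $(k-2)\pi$.

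2020 *Mathematics Subject Classification.* 49J40, 47J20, 53C20, 52A35.

*Key words and phrases.* Equilibrium problems, Coercivity conditions, Lower bounds, Volume growth, Total curvature, Hadamard manifolds.

## 1. INTRODUCTION

An existence theorem for an equilibrium problem [5] on an unbounded set needs a coercivity condition. In linear spaces, there are conditions of this kind which, for pseudomonotone problems, are also necessary for the solution set to be nonempty and bounded, see, for example, [4, 8, 9, 11].

On Hadamard manifolds, existence results were obtained by Németh [19] and by Li and Yao [17] for variational inequalities, and by Colao et al. [7] and Bento et al. [3] for equilibrium problems. Recently, Kohsaka [15] treated saddle functions on Hadamard spaces which are coercive with respect to one reference point.

Al-Homidan, Ansari and Islam [1] worked with two coercivity conditions, each involving a single test point $\tilde y$. In [1, Theorem 3.4], they require $f(x,\tilde y)<0$ for all $x$ outside a compact set. In [1, Remark 3.4 and Theorem 3.5], they require the dual condition $f(\tilde y,x)>0$. The dual condition never holds for a variational inequality on the whole manifold, since the set where it fails contains a half-space. The natural remedy is to allow $k$ test points. This raises the question of whether some fixed $k$ turns these sufficient conditions into characterizations. To the best of our knowledge, the question has not been studied on manifolds.

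In this paper, we answer it for pseudomonotone bifunctions with a support field (Definition 2.2). Let $M$ have dimension $n\ge2$, and let $c(M)$ be the least number of test points which serves every problem of this class having a nonempty bounded solution set. Let $\nu(M)\in[1,\infty]$ be the asymptotic volume ratio of $M$. We prove that

$$\big(\nu(M)/C_n\big)^{1/p_n}-1\ \le\ c(M)\ \le\ (1+\sqrt2)^n\,\nu(M),$$

where $C_n$ and $p_n$ depend only on $n$. The lower bound is the main result, and it needs no further assumption on the curvature. It shows that no fixed number of test points is enough on hyperbolic spaces or on manifolds of positive definite matrices with the affine-invariant metric. For a surface with Gauss curvature $G$, we obtain the exact value

$$c(M)=3+\sup_{\rho>0}\Big\lfloor\frac1\pi\int_{B(o,\rho)}|G|\,dA\Big\rfloor .$$

Section 2 contains the geometric tools and the formulation of the problems. Section 3 gives existence results with several test points and upper bounds for their number. The examples and the lower bound are presented in Section 4. The last section is devoted to surfaces.

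## 2. PRELIMINARIES

**2.1. Elements from Hadamard geometry.** The facts recalled here without proof can be found in [2, 6]. Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$, $o\in M$ is an arbitrary base point, and $B(x,t)$ is a closed ball. We write $t^+=\max\{t,0\}$.

The function $d(o,\cdot)$ is geodesic convex. The function $\frac12d^2(o,\cdot)$ is smooth, its gradient at $x$ is $-\exp_x^{-1}o$, and its Hessian is at least the metric. Each map $\exp_x$ does not decrease distances. The nearest point projection $\Pi$ onto a nonempty closed geodesic convex set $C$ is continuous, and $\langle\exp_{\Pi z}^{-1}z,\exp^{-1}_{\Pi z}x\rangle\le0$ for all $x\in C$.

The ideal boundary $M(\infty)$ consists of the classes of unit speed geodesic rays which stay at a bounded distance from each other. For $\xi\in M(\infty)$, let $u_\xi(x)$ be the initial vector of the ray from $x$ to $\xi$, and let $\gamma_\xi$ be the ray from $o$ to $\xi$. The vector $u_\xi(x)$ is continuous in $(x,\xi)$, and $\xi\mapsto u_\xi(x)$ is a homeomorphism onto the unit sphere of $T_xM$. Every unbounded sequence has a subsequence $\{x_j\}$ converging to some $\xi\in M(\infty)$, and then
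$$\exp_y^{-1}x_j/d(y,x_j)\to u_\xi(y),\quad\text{for all }y\in M.$$
The Busemann function $b_\xi(x)=\lim_{t\to\infty}(d(x,\gamma_\xi(t))-t)$ is geodesic convex and of class $C^1$, with gradient $-u_\xi$. Its sublevel sets are called horoballs.

Let $\omega_n$ be the volume of the Euclidean unit ball. The ratio $\operatorname{vol}B(x,t)/(\omega_nt^n)$ is at least $1$ and is nondecreasing in $t$. Its limit

$$\nu(M)=\lim_{t\to\infty}\frac{\operatorname{vol}B(x,t)}{\omega_nt^n}\tag{2.1}$$

does not depend on $x$ and is called the asymptotic volume ratio. We say that $M$ has *Euclidean volume growth* if $\nu(M)<\infty$. This fails if the curvature is bounded above by a negative constant, and it fails for every nonflat symmetric Hadamard manifold.

The following packing argument is standard. For the relation between volume growth and the geometry at infinity, see [18].

**Lemma 2.1.** *Let $\eta_1,\dots,\eta_k\in M(\infty)$, $a>0$ and $C\ge0$ satisfy $d(\gamma_{\eta_i}(t),\gamma_{\eta_j}(t))\ge at-C$ for all $t\ge0$ and $i\ne j$. Then $k\le(1+2/a)^n\nu(M)$.*

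*Proof.* The open balls of radius $(at-C)/2$ about the points $\gamma_{\eta_i}(t)$ are disjoint and lie in $B(o,t+at/2)$. Compare volumes and let $t\to\infty$. □

For $\eta\in M(\infty)$, we set

$$N_\eta=\{\xi\in M(\infty):\langle u_\xi(x),u_\eta(x)\rangle\ge0\text{ for all }x\in M\}.\tag{2.2}$$

This set is closed, and $\xi\in N_\eta$ if and only if $\eta\in N_\xi$.

**Lemma 2.2.** *We have $\xi\in N_\eta$ if and only if $b_\eta\le0$ on $\gamma_\xi$.*

*Proof.* The derivative of $b_\eta$ along a ray to $\xi$ is $-\langle u_\xi,u_\eta\rangle$, and $b_\eta(o)=0$. This gives one implication. Conversely, if $b_\eta\le0$ on $\gamma_\xi$, then $b_\eta$ is bounded above on every ray to $\xi$. Being convex, it is nonincreasing on each such ray. □

A set-valued vector field $A$ on a closed set $K$ is said to be *regular* if its values $A(x)\subset T_xM$ are nonempty and convex, and its graph over every compact subset of $K$ is compact. The next result is known, see [17, 19].

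**Lemma 2.3.** *Let $A$ be a regular field on a nonempty compact geodesic convex set $C$. Then there exist $y\in C$ and $v\in A(y)$ such that $\langle v,\exp_y^{-1}x\rangle\ge0$ for all $x\in C$.*

*Proof.* Use $\exp_o$ to identify $TM$ with $\mathbb R^n\times\mathbb R^n$, and let $\Pi$ be the projection onto $C$. By Kakutani's theorem on a product of two large balls, the mapping
$$(z,v)\mapsto\{\Pi(\exp_z(-v))\}\times A(\Pi z)$$
has a fixed point $(y,v)$. The projection inequality gives the conclusion. □

**2.2. Formulation of the problems.** From now on, $K\subset M$ is nonempty, closed and geodesic convex, and $f:K\times K\to\mathbb R$. The equilibrium problem (EP) asks for $\bar x\in K$ with

$$f(\bar x,y)\ge0,\quad\text{for all }y\in K.\tag{2.3}$$

Its solution set is denoted by $S$. The dual equilibrium problem (DEP) asks for $\bar x\in K$ with

$$f(y,\bar x)\le0,\quad\text{for all }y\in K.\tag{2.4}$$

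We write $Q(y)=\{x\in K:f(y,x)\le0\}$. The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *properly quasimonotone* if, for all $y_1,\dots,y_m\in K$, the sets $Q(y_i)$ cover the geodesic convex hull of these points.

**Definition 2.1.** Let $k\ge1$. We say that $f$ satisfies $(C_k)$ if there exist a compact set $D\subset M$ and *test points* $y_1,\dots,y_k\in K$ such that

$$\max_i f(y_i,x)>0,\quad\text{for all }x\in K\setminus D.$$

If this inequality is replaced by $\min_if(x,y_i)<0$, we say that $f$ satisfies $(C_k')$. The least $k$ for which $(C_k)$ holds is denoted by $k(K,f)$.

The conditions used in [1] are $(C_1)$ and $(C_1')$. For a pseudomonotone bifunction, $(C_k)$ implies $(C_k')$.

**Definition 2.2.** A regular field $A$ on $K$ is called a *support field* of $f$ if, for all $x,y\in K$ and $v\in A(x)$,

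$$\langle v,\exp_x^{-1}y\rangle\ge0\implies f(x,y)\ge0,\qquad \langle v,\exp_x^{-1}y\rangle>0\implies f(x,y)>0.\tag{2.5}$$

**Remark 2.1.** Condition (2.5) holds whenever $f(x,y)\ge\langle v,\exp_x^{-1}y\rangle$. Hence each of the following bifunctions has a support field.

(a) The variational inequality bifunction $f(x,y)=\langle V(x),\exp_x^{-1}y\rangle$, where $V$ is a continuous vector field. Here $A=V$. The function $f(x,\cdot)$ need not be geodesic convex, see [3, 16].

(b) The hemivariational inequality bifunction $f(x,y)=\langle V(x),\exp_x^{-1}y\rangle+J^\circ(x;\exp_x^{-1}y)$, where $V$ is continuous and $J$ is locally Lipschitz. Here $A=V+\partial J$, with the Clarke subdifferential of [12].

(c) The restriction of a continuous $f:K\times M\to\mathbb R$ which vanishes on the diagonal and is geodesic convex in the second argument. Here $A(x)$ is the subdifferential of $f(x,\cdot)$ at $x$.

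**Definition 2.3.** Let $\mathcal P(M)$ be the class of pairs $(K,f)$ such that $f$ is pseudomonotone, $f$ has a support field, and $S$ is nonempty and bounded. The *coercivity number* of $M$ is
$$c(M)=\sup\{k(K,f):(K,f)\in\mathcal P(M)\}.$$

## 3. EXISTENCE RESULTS WITH SEVERAL TEST POINTS

We first show that a test point can be aimed at any prescribed ideal point.

**Lemma 3.4.** *Let $(K,f)\in\mathcal P(M)$ and $\bar x\in S$, and let $R>0$ satisfy $d(\bar x,z)<R$ for all $z\in S$. For every $\eta\in M(\infty)$, there exists $y_\eta\in K\cap B(\bar x,R)$ such that $f(y_\eta,x)>0$ for all $x\in K\cap H_\eta$, where*

$$H_\eta=\{x\in M:\langle u_\eta(y_\eta),\exp_{y_\eta}^{-1}x\rangle>0\}.$$

*Proof.* Let $A$ be a support field and $C=K\cap B(\bar x,R)$. For $\varepsilon>0$, apply Lemma 2.3 to $A-\varepsilon u_\eta$. We obtain $y_\varepsilon\in C$ and $v_\varepsilon\in A(y_\varepsilon)$ with

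$$\langle v_\varepsilon,\exp_{y_\varepsilon}^{-1}x\rangle\ge\varepsilon\langle u_\eta(y_\varepsilon),\exp_{y_\varepsilon}^{-1}x\rangle,\quad\text{for all }x\in C.\tag{3.6}$$

Suppose that $d(\bar x,y_\varepsilon)<R$ for some $\varepsilon$. Then every geodesic from $y_\varepsilon$ to a point of $K$ has an initial segment in $C$, so (3.6) holds for all $x\in K$. By (2.5), we can take $y_\eta=y_\varepsilon$.

Otherwise, letting $\varepsilon\to0$ along a subsequence, we obtain $y\in C$ and $v\in A(y)$ such that $d(\bar x,y)=R$ and

$$\langle v,\exp_y^{-1}x\rangle\ge0,\quad\text{for all }x\in C.\tag{3.7}$$

Pseudomonotonicity gives $f(y,\bar x)\le0$, and hence $\langle v,\exp_y^{-1}\bar x\rangle\le0$ by (2.5).

Fix $x\in K$ and put $s=R/(R+d(y,x))$. For $t\in(0,1)$, let $m_t\in K$ be the point with parameter $s\in(0,1]$ on the geodesic from $\exp_y(t\exp_y^{-1}\bar x)$ to $\exp_y(t\exp_y^{-1}x)$. By convexity of the distance,
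$$d(\bar x,m_t)\le(1-s)(1-t)R+s\big(R+t\,d(y,x)\big)=R,$$
so $m_t\in C$. As $t\to0$, we have $t^{-1}\exp_y^{-1}m_t\to(1-s)\exp_y^{-1}\bar x+s\exp_y^{-1}x$. Therefore (3.7) yields
$$0\le(1-s)\langle v,\exp_y^{-1}\bar x\rangle+s\langle v,\exp_y^{-1}x\rangle\le s\langle v,\exp_y^{-1}x\rangle .$$
By (2.5), $f(y,x)\ge0$ for every $x\in K$. Thus $y\in S$, which contradicts $d(\bar x,y)=R$. □

Having chosen the points $y_\eta$, we define
$$W_\eta=\{\xi\in M(\infty):\langle u_\eta(y_\eta),u_\xi(y_\eta)\rangle>0\}.$$
This is an open neighborhood of $\eta$.

**Lemma 3.5.** *If $W_{\eta_1},\dots,W_{\eta_k}$ cover $M(\infty)$, then $M\setminus\bigcup_iH_{\eta_i}$ is compact, and $f$ satisfies $(C_k)$.*

*Proof.* The set is closed. If it were unbounded, it would contain a sequence converging to a point of some $W_{\eta_i}$. Such a sequence eventually lies in $H_{\eta_i}$, which is impossible. Take this set as $D$. □

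**Theorem 3.1.** *Let $f$ be pseudomonotone and have a support field. Then the following statements are equivalent:*

*(i) The solution set of EP (2.3) is nonempty and bounded;*

*(ii) $f$ satisfies $(C_k)$ for some $k$;*

*(iii) $f$ satisfies $(C_k')$ for some $k$.*

*Proof.* Since $M(\infty)$ is compact, (i) implies (ii) by Lemmas 3.4 and 3.5. Pseudomonotonicity shows that (ii) implies (iii).

Assume (iii). Then $S\subset D$. Choose a ball containing $D$ and the test points in its interior, and apply Lemma 2.3 to its intersection $C$ with $K$. We obtain $y$ and $v\in A(y)$ satisfying (3.7). Then $f(y,y_i)\ge0$ for all $i$, so $y\in D$. Since $y$ is interior to the ball, (3.7) extends to all $x\in K$, and hence $y\in S$. □

Now we estimate the number of test points.

**Theorem 3.2.** *Let $(K,f)\in\mathcal P(M)$.*

*(a) We have $k(K,f)\le(1+\sqrt2)^n\nu(M)$.*

*(b) If $M=\mathbb R^n$, or if $S$ is a singleton, then $k(K,f)\le n+1$.*

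*Proof.* (a) We may assume that $\nu(M)<\infty$. Choose $\eta_j\notin W_{\eta_1}\cup\dots\cup W_{\eta_{j-1}}$ successively, for as long as possible. For $i<j$, the rays from $y_{\eta_i}$ to $\eta_i$ and $\eta_j$ form an angle of at least $\pi/2$. At time $t$, they are therefore at least $\sqrt2\,t$ apart. These rays stay at bounded distances from $\gamma_{\eta_i}$ and $\gamma_{\eta_j}$. By Lemma 2.1 with $a=\sqrt2$, the process stops after at most $(1+\sqrt2)^n\nu(M)$ steps. Then Lemma 3.5 applies.

(b) Let $\bar x\in S$. Choose $\eta_0,\dots,\eta_n$ so that the vectors $u_{\eta_i}(\bar x)$ are the vertices of a regular simplex centered at the origin. If $M=\mathbb R^n$, the hemispheres $W_{\eta_i}$ cover the sphere.

For general $M$, the continuous function $\max_i\langle u_{\eta_i}(y_i),u_\xi(y_i)\rangle$ is positive for every $\xi$ when $y_0=\dots=y_n=\bar x$. By compactness, it remains positive for all $y_i\in B(\bar x,R)$ if $R$ is small. When $S=\{\bar x\}$, this $R$ is admissible in Lemma 3.4, and Lemma 3.5 applies again. □

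**Remark 3.2.** Theorem 3.1 is a manifold counterpart of the characterizations in [8, 9]. The perturbation in Lemma 3.4 imitates the fact that a maximal monotone operator on $\mathbb R^n$ with a nonempty bounded zero set has $0$ in the interior of its range [20].

When the sets $Q(y)$ are geodesic convex, a similar bound holds in the setting of [1, Theorem 3.5], without a support field. That theorem states that DEP (2.4) is solvable if $f$ is properly quasimonotone, lower semicontinuous in the second argument, and satisfies $(C_1)$. We also use Helly's theorem [13]: a finite family of closed geodesic convex subsets of $M$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection.

**Theorem 3.3.** *Let $\nu(M)<\infty$. Let $f$ be properly quasimonotone and lower semicontinuous in the second argument, and let every $Q(y)$ be geodesic convex. Then the solution set of DEP (2.4) is nonempty and bounded if and only if $f$ satisfies $(C_k)$ with $k=\lfloor n3^n\nu(M)\rfloor$.*

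*Proof.* Assume $(C_k)$. By [1, Theorem 3.5], DEP has a solution $x_j$ on the compact set $K\cap B(o,j)$ for all large $j$. These points eventually lie in $D$, and every cluster point solves DEP on $K$. All solutions lie in $D$.

For the converse, take a solution as the base point $o$. Some sphere about $o$ contains no solution. By compactness, there is a finite family of sets $Q(y)$ whose intersection misses this sphere. That intersection is geodesic convex and contains $o$, so it is compact.

For each $\eta\in M(\infty)$, it therefore misses some horoball $\{b_\eta\le a\}$. Apply Helly's theorem to the finite family together with this horoball. Since all the sets $Q(y)$ contain $o$, we obtain at most $n$ of them on whose intersection $L_\eta$ the function $b_\eta$ is bounded below.

Put $K_0=K$. If $K_{j-1}$ is unbounded, it contains a ray $\gamma_{\eta_j}$, and we put $K_j=K_{j-1}\cap L_{\eta_j}$. For $i<j$, the function $b_{\eta_i}$ is bounded below on $\gamma_{\eta_j}$, while $b_{\eta_i}(\gamma_{\eta_i}(t))=-t$. Since $b_{\eta_i}$ is $1$-Lipschitz, Lemma 2.1 applies with $a=1$. Hence $K_j$ is bounded for some $j\le3^n\nu(M)$, and at most $nj$ sets $Q(y)$ have been used. □

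## 4. EXAMPLES AND A LOWER BOUND FOR THE NUMBER OF TEST POINTS

All our lower bounds come from the following family.

**Example 4.1.** For $\rho\ge0$, let $g_\rho(x)=\frac12\big((d(o,x)-\rho)^+\big)^2$ and
$$f_\rho(x,y)=\langle\operatorname{grad}g_\rho(x),\exp_x^{-1}y\rangle .$$
The gradient vanishes on $B(o,\rho)$ and is a positive multiple of $-\exp_x^{-1}o$ elsewhere. Since $g_\rho$ is geodesic convex and of class $C^1$,

$$f_\rho(x,y)\le g_\rho(y)-g_\rho(x).\tag{4.8}$$

Hence $f_\rho$ is continuous, monotone and properly quasimonotone. It is also geodesic upper sign continuous in the sense of [1, Definition 2.2], because the gradient is continuous. If $o\in K$, its solution set on $K$ is $K\cap B(o,\rho)$, so $(K,f_\rho)\in\mathcal P(M)$.

We use these bifunctions on intersections of horoballs. For a finite set $I\subset M(\infty)$, define
$$K_I=\{x\in M:b_\eta(x)\le0\text{ for all }\eta\in I\},\qquad E_I=\bigcap_{\eta\in I}N_\eta,$$
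with $K_\emptyset=M$ and $E_\emptyset=M(\infty)$. By Lemma 2.2, $\xi\in E_I$ if and only if $\gamma_\xi$ lies in $K_I$.

**Lemma 4.6.** *If $\liminf_{\rho\to\infty}k(K_I,f_\rho)\le k$ for an integer $k$, then there is a set $Z_I$ of at most $k$ points such that*

$$Z_I\subset E_I\subset\bigcup_{\zeta\in Z_I}N_\zeta.\tag{4.9}$$

*Proof.* We may assume that $E_I\ne\emptyset$, so $K_I$ is unbounded. Choose $\rho_j\to\infty$ and test points $y_{1j},\dots,y_{kj}\in K_I$ for $f_{\rho_j}$. A test point in $B(o,\rho_j)$ has no effect. Replacing such points by copies of another test point, we may assume that $d(o,y_{ij})>\rho_j$.

After passing to a subsequence, the segments from $o$ to $y_{ij}$ converge to a ray $\gamma_{\zeta_i}$ for each $i$. This ray lies in $K_I$, and hence $\zeta_i\in E_I$.

Let $\xi\in E_I$. For each $j$, there is an index $i$ such that $f_{\rho_j}(y_{ij},\gamma_\xi(t))>0$ for arbitrarily large $t$. Consequently,
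$$\langle-\exp_{y_{ij}}^{-1}o,\,u_\xi(y_{ij})\rangle\ge0 .$$
Thus the derivative of $b_\xi$ along the segment from $o$ to $y_{ij}$ is nonpositive at its end. By convexity, $b_\xi\le b_\xi(o)=0$ on the whole segment.

Some index $i$ occurs for infinitely many $j$. For this index, $b_\xi\le0$ on $\gamma_{\zeta_i}$. Lemma 2.2 gives $\zeta_i\in N_\xi$, that is, $\xi\in N_{\zeta_i}$. □

A single covering of the form (4.9) does not control the volume. For instance, on $\mathbb R\times\mathbb H^2$, the sets $N_\zeta$ of the two ends of $\mathbb R$ cover the whole ideal boundary. The next lemma is the main step. It shows that $n+1$ successive rounds of coverings produce a uniformly acute angle.

**Lemma 4.7.** *Suppose that, for every $I$ with $|I|\le n^2$, a finite set $Z_I$ satisfying (4.9) is given. Define $F_0=\emptyset$ and*

$$F_{j+1}=F_j\cup\bigcup\{Z_I:I\subset F_j,\ |I|\le n^2\}.\tag{4.10}$$

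*Then the finite set $F=F_{n+1}$ satisfies*

$$\max_{\eta\in F}\langle u_\eta(x),v\rangle\ge\frac{\|v\|}{n+1},\quad\text{for all }x\in M\text{ and }v\in T_xM.\tag{4.11}$$

*Proof.* Fix $x$, and identify $M(\infty)$ with the unit sphere $\Sigma\subset T_xM$ by $\xi\mapsto u_\xi(x)$. Distances on $\Sigma$ are measured in the norm of $T_xM$. By (2.2), $\langle\xi,\eta\rangle\ge0$ whenever $\xi\in N_\eta$.

Put $\delta_{n+1}=1/(n+1)$. For $j=n,\dots,1$, choose $\delta_j\in(0,\delta_{j+1}]$ such that, for every $I\subset F_j$ and $z\in\Sigma$,

$$\operatorname{dist}(z,N_\eta)<\delta_j\ \text{ for all }\eta\in I\quad\implies\quad E_I\ne\emptyset\ \text{ and }\ \operatorname{dist}(z,E_I)<\delta_{j+1}.\tag{4.12}$$

This is possible because $F_j$ is finite and the sets $N_\eta$ are compact.

We construct continuous partitions of unity $\{\varphi^j_\eta\}_{\eta\in F_j}$ on $\Sigma$, for $j=1,\dots,n+1$, with the following properties:

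(i) For each $j$, every point lies in at most $n$ of the supports of the functions $\varphi^j_\eta$;

(ii) If $z\in\operatorname{supp}\varphi^j_\eta$, then $\operatorname{dist}(z,N_\eta)<\delta_j$;

(iii) If $i<j$ and the supports of $\varphi^i_\eta$ and $\varphi^j_\zeta$ meet, then $\zeta\in N_\eta$.

Suppose that the first $j$ partitions have been constructed, where $0\le j\le n$. Let
$$I(z)=\{\eta:z\in\operatorname{supp}\varphi^i_\eta\text{ for some }i\le j\}.$$
Then $I(z)\subset F_j$ and $|I(z)|\le n^2$. Since supports are closed, $I(z')\subset I(z)$ for all $z'$ near $z$. Therefore the sets
$$U_\zeta=\{z\in\Sigma:\operatorname{dist}(z,N_\zeta)<\delta_{j+1}\text{ and }\zeta\in E_{I(z)}\},\qquad\zeta\in F_{j+1},$$
are open.

They also cover $\Sigma$. Indeed, by (ii) and (4.12), each $z$ is at distance less than $\delta_{j+1}$ from some $\xi\in E_{I(z)}$. (For $j=0$, take $\xi=z$.) By (4.9), $\xi\in N_\zeta$ for some $\zeta\in Z_{I(z)}\subset E_{I(z)}\cap F_{j+1}$, and then $z\in U_\zeta$.

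Since $\Sigma$ has covering dimension $n-1$, the sets $U_\zeta$ can be shrunk to an open cover in which every point belongs to at most $n$ members [10]. A partition of unity with supports in these members satisfies (i)–(iii). This completes the construction.

For $z\in\Sigma$, define
$$h_j(z)=\sum_\eta\varphi^j_\eta(z)\,\eta,\qquad T_j(z)=\sum_\eta\varphi^j_\eta(z)\,\eta\otimes\eta,\qquad h=h_1+\dots+h_{n+1}.$$
Each $T_j$ is positive semidefinite and has trace one, so $\operatorname{tr}T_j^2\le1$. If $i\ne j$ and $\varphi^i_\eta(z)\varphi^j_\zeta(z)>0$, then $0\le\langle\eta,\zeta\rangle\le1$ by (iii). Hence, for $i\ne j$,
$$\operatorname{tr}(T_iT_j)=\sum_{\eta,\zeta}\varphi^i_\eta\varphi^j_\zeta\langle\eta,\zeta\rangle^2\le\langle h_i,h_j\rangle .$$
The Cauchy–Schwarz inequality for the eigenvalues of $\sum_jT_j$ now gives
$$\frac{(n+1)^2}{n}\le\operatorname{tr}\Big[\Big(\sum_jT_j\Big)^2\Big]\le n+1+\sum_{i\ne j}\langle h_i,h_j\rangle\le n+1+\|h\|^2 .$$
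Thus $\|h(z)\|>1$ for every $z$.

On the other hand, (ii) gives $\langle h(z),z\rangle\ge-\sum_j\delta_j\ge-1$. Therefore $h(z)/\|h(z)\|$ is never equal to $-z$. It follows that the map $h/\|h\|:\Sigma\to\Sigma$ is homotopic to the identity, and hence is surjective. For a unit vector $v$, choose $z$ with $h(z)=\|h(z)\|v$. Then
$$1<\langle h(z),v\rangle\le(n+1)\max_{\eta\in F}\langle\eta,v\rangle,$$
which proves (4.11). □

To pass from (4.11) to a volume estimate, we use a variant of Kleiner's barycentric simplices [14].

**Lemma 4.8.** *If a finite set $F\subset M(\infty)$ satisfies (4.11), then $\nu(M)\le C_n|F|^n$, where $C_n=n^{n/2}(n+1)^n/(n!\,\omega_n)$.*

*Proof.* For $w\in[0,\infty)^F$, let $P(w)$ be the unique minimizer of
$$\Psi_w=\tfrac12d^2(o,\cdot)+\sum_{\eta\in F}w_\eta b_\eta .$$
Strong convexity gives $\Psi_w(P(w'))\ge\Psi_w(P(w))+\frac12d^2(P(w),P(w'))$. Add the same inequality with $w$ and $w'$ interchanged. Since each $b_\eta$ is $1$-Lipschitz, we obtain

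$$d(P(w),P(w'))\le\sum_\eta|w_\eta-w'_\eta|.\tag{4.13}$$

Let $x\in B(o,t)$. By (4.11), the convex hull of the vectors $u_\eta(x)$, $\eta\in F$, contains the ball of radius $1/(n+1)$ about the origin. Hence $-\exp_x^{-1}o=\tau p$, where $p$ is a boundary point of this polytope and $0\le\tau\le(n+1)t$. Carathéodory's theorem, applied in a facet containing $p$, yields
$$-\exp_x^{-1}o=\sum_\eta w_\eta u_\eta(x),$$
where $w\ge0$, $\sum_\eta w_\eta\le(n+1)t$, and at most $n$ coordinates of $w$ are nonzero. This equation says that $\operatorname{grad}\Psi_w(x)=0$, so $x=P(w)$.

Thus $B(o,t)$ is covered by the images under $P$ of at most $|F|^n$ simplices of dimension $n$, each of volume $((n+1)t)^n/n!$. By (4.13), $P$ is $\sqrt n$-Lipschitz on each simplex. Hence $\operatorname{vol}B(o,t)\le C_n|F|^n\omega_nt^n$. □

We can now prove the main result.

**Theorem 4.4.** *Let $M$ be a Hadamard manifold of dimension $n\ge2$.*

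*(a) We have $c(M)\ge k(M,f_0)=n+1$.*

*(b) If $\nu(M)=\infty$, then there is a set $K$, either $M$ itself or an intersection of at most $n^2$ horoballs, such that $o\in K$ and $k(K,f_\rho)\to\infty$ as $\rho\to\infty$.*

*(c) We have $\nu(M)\le C_n(c(M)+1)^{p_n}$, where $p_n=2n^{2n+1}$.*

*Proof.* (a) Given $y_1,\dots,y_n\in M$, choose a unit vector $v\in T_oM$ with $\langle v,\exp_o^{-1}y_i\rangle\le0$ for all $i$. Let $x=\exp_o(tv)$ with $t\ge0$. Along the geodesic from $o$ to $y_i$, parametrized on $[0,1]$, the convex function $\frac12d^2(\cdot,x)$ has a nonnegative initial derivative. Its final derivative, which equals $-f_0(y_i,x)$, is therefore nonnegative. Hence $(C_n)$ fails. Theorem 3.2(b) shows that $(C_{n+1})$ holds.

(b) Suppose that no set $K_I$ with $|I|\le n^2$ has the stated property. Then Lemma 4.6 supplies all the sets $Z_I$ required in Lemma 4.7. By Lemma 4.8, $\nu(M)<\infty$, a contradiction.

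(c) We may assume that $k=c(M)<\infty$. By Lemma 4.6, we can take $|Z_I|\le k$ for all $I$. Put $a_j=|F_j|+1$. The set $F_j$ has at most $a_j^{n^2}$ subsets of cardinality at most $n^2$. Hence (4.10) gives $a_0=1$ and $a_{j+1}\le(k+1)a_j^{n^2}$. Therefore
$$|F|\le(k+1)^{1+n^2+\dots+n^{2n}}\le(k+1)^{2n^{2n}},$$
and Lemma 4.8 completes the proof. □

Combining Theorems 3.2 and 4.4, we get the following characterization.

**Corollary 4.1.** *The coercivity number $c(M)$ is finite if and only if $M$ has Euclidean volume growth. Moreover, $c(\mathbb R^n)=n+1$.*

**Remark 4.3.** The bifunctions $f_\rho$ satisfy every hypothesis of [1, Theorem 3.5] except coercivity. In [1, Remark 3.4], the sets $\{y:f(x,y)<0\}$ are also required to be geodesic convex. To meet this requirement, put
$$\tilde f_\rho(x,y)=f_\rho(x,y)^+-\big(g_\rho(x)-g_\rho(y)\big)^+ .$$
By (4.8), at most one of the two terms is nonzero, and $\tilde f_\rho$ also satisfies (4.8). It equals $f_\rho$ where $f_\rho\ge0$, and it is nonpositive elsewhere. Hence it is continuous, monotone and geodesic upper sign continuous, and it has the same test points for $(C_k)$ as $f_\rho$. The set $\{y:\tilde f_\rho(x,y)<0\}$ is a strict sublevel set of $g_\rho$, so it is geodesic convex. Thus the lower bounds also hold in the setting of that remark.

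**Remark 4.4.** The number $c(M)$ does not change if it is defined using $(C_k')$. Indeed, for $(K,f)\in\mathcal P(M)$, put
$$\hat f(x,y)=f(x,y)^+-f(y,x)^+ .$$
This bifunction is monotone. By pseudomonotonicity, it equals $f$ where $f\ge0$, so it has the same support field. Moreover, $\hat f(x,y)<0$ if and only if $f(y,x)>0$. Hence $(C_k')$ for $\hat f$ is exactly $(C_k)$ for $f$, and $(K,\hat f)\in\mathcal P(M)$ by Theorem 3.1.

The passage to $\hat f$ is needed here, since $f_\rho$ itself satisfies $(C_1')$ with the test point $o$. We claim no lower bound for $(C_k')$ within the smaller class of variational inequalities.

## 5. THE EXACT NUMBER OF TEST POINTS ON SURFACES

In this section, $n=2$ and $G\le0$ is the Gauss curvature. For a Borel set $X\subset M$, we write $\Theta(X)=\int_X|G|\,dA$.

For $x\in M$ and a Borel set $Y\subset M(\infty)$, let $\alpha_x(Y)$ be the angular measure of $\{u_\xi(x):\xi\in Y\}$, and let $\Gamma_x(Y)$ be the union of the rays from $x$ to the points of $Y$. The next lemma is a form of the classical relation between total curvature and length at infinity [21].

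**Lemma 5.9.** *If $\Theta(M)<\infty$, then $\lambda(Y)=\alpha_x(Y)+\Theta(\Gamma_x(Y))$ defines a measure on $M(\infty)$ which does not depend on $x$. It has no atoms, and its total mass is $2\pi+\Theta(M)$.*

*Proof.* Only the independence of $x$ needs proof. Let $y\ne x$, and let $\xi_0$ be the end of the ray from $x$ through $y$. It suffices to consider arcs $Y$ from $\xi_0$ to a point $\xi$ with $0<\alpha_x(Y)<\pi$.

Up to a null set, $\Gamma_x(Y)$ is the disjoint union of $\Gamma_y(Y)$ and the region $T$ bounded by the segment $xy$ and the two rays to $\xi$. As $z$ tends to $\xi$ along the ray from $x$, the triangles $xyz$ exhaust the interior of $T$. Their angles at $x$, $y$ and $z$ tend to $\alpha_x(Y)$, $\pi-\alpha_y(Y)$ and $0$, respectively. The Gauss–Bonnet formula gives $\Theta(T)=\alpha_y(Y)-\alpha_x(Y)$, as required. □

**Theorem 5.5.** *Let $M$ be a Hadamard surface and $k\ge1$ an integer. Then $c(M)\le k$ if and only if*

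$$\Theta(B(o,\rho))<(k-2)\pi,\quad\text{for all }\rho>0.\tag{5.14}$$

*Equivalently, $c(M)=3+\sup_{\rho>0}\lfloor\Theta(B(o,\rho))/\pi\rfloor$.*

*Proof.* Suppose that $f_\rho$, with $\rho>0$, satisfies $(C_k)$ on $K=M$. We discard the test points lying in $B(o,\rho)$. For each remaining point $y_i$, the set $Q(y_i)$ is a closed half-plane bounded by a complete geodesic. It is geodesic convex, because distinct geodesics meet at most once, and it contains the solution set $B(o,\rho)$.

The intersection of these half-planes is a compact convex polygon $X\supset B(o,\rho)$ with at most $k$ sides and positive interior angles. By the Gauss–Bonnet formula,

$$\Theta(B(o,\rho))\le\Theta(X)<(k-2)\pi.\tag{5.15}$$

Hence $c(M)\le k$ implies (5.14).

Conversely, assume (5.14), and let $(K,f)\in\mathcal P(M)$. Then $\Theta(M)\le(k-2)\pi$. With the notation of Section 3, we claim that some $\eta_1$ satisfies

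$$\Theta(M)-\Theta(H_{\eta_1})<(k-2)\pi.\tag{5.16}$$

This is clear if $\Theta(M)<(k-2)\pi$. In the case of equality, (5.14) shows that the complement of every compact set has positive $\Theta$-measure. By Lemma 3.5, finitely many of the sets $H_\eta$ cover such a complement. One of them has positive $\Theta$-measure, which proves the claim.

Apply Lemma 5.9 with $x=y_{\eta_1}$. By (5.16), the closed arc $M(\infty)\setminus W_{\eta_1}$ has $\lambda$-measure
$$\pi+\Theta(M)-\Theta(H_{\eta_1})<(k-1)\pi .$$
Divide it into $k-1$ closed arcs of equal measure, and let $\eta_2,\dots,\eta_k$ be their midpoints with respect to $\lambda$.

If $\xi$ lies in the arc with midpoint $\eta_j$, then the subarc from $\eta_j$ to $\xi$ has $\lambda$-measure less than $\pi/2$. Since $\lambda$ dominates the angular measure at $y_{\eta_j}$, we get $\xi\in W_{\eta_j}$. Thus $W_{\eta_1},\dots,W_{\eta_k}$ cover $M(\infty)$, and Lemma 3.5 gives $(C_k)$. □

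**Remark 5.5.** (a) On the hyperbolic plane, (5.15) gives $k(M,f_\rho)>2\cosh\rho$. Thus the number of test points can grow exponentially with the radius of the solution set.

(b) On a surface, the sets $Q(y)$ of Example 4.1 are geodesic convex. Hence Euclidean volume growth is also necessary there for a uniform bound in the class of Theorem 3.3. We do not know whether it is necessary for that class in every higher dimension.

(c) For a surface $M$, the Gauss–Bonnet formula for balls gives $\nu(M)=1+\Theta(M)/(2\pi)$. Theorem 5.5 therefore implies
$$2\nu(M)\le c(M)\le2\nu(M)+1 .$$
Every problem on $M$ is also a problem on $M\times\mathbb R^{m}$, and $\nu(M\times\mathbb R^m)=\nu(M)$. Hence the linear dependence on $\nu$ in Theorem 3.2(a) cannot be improved in any dimension. We do not claim that the exponent $p_n$ in Theorem 4.4(c) is optimal.
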